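# SOLVING SMOOTH NONLINEAR INEQUALITIES: UPPER AND LOWER BOUNDS ON THE NUMBER OF EVALUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Newton-type algorithm for $m$ inequalities in $n$ variables is presented which uses only values and gradients, and which has the finite termination property of the algorithm of Mayne, Polak and Heunis. If the $p$-th derivatives are Lipschitz continuous and the most active gradients are uniformly positively independent, it finds an exactly feasible point in $O(n^{p-1}+n^{(p-1)/2}M+\log\log(4+\Delta/\delta))$ evaluations. Here $M$ is a condition number, $\Delta$ bounds the initial violation, and $\delta$ is the depth to which independence persists inside the feasible set. For $p\ge2$, $\delta\le\Delta$, unrestricted $m$, and $M$ between $(n+1)^{(p-1)/2}$ and $e^{c\sqrt n}$, no deterministic method does better by more than a factor depending on $p$. The work of solving polynomial subproblems is not counted.

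## 1. INTRODUCTION

Consider the problem of finding a point which satisfies
$$g^j(x)\le0,\qquad j=1,\dots,m.$$
Mayne, Polak and Heunis [1] solve it with a modified Newton method. They assume that the functions are continuously differentiable and that the most active gradients are positively linearly independent outside the interior of the feasible set. Their Theorem 3 states that the iterates either become feasible or have no accumulation point. Later finite termination theorems treat nonsmooth convex systems [2, 4] and, locally, approximately convex ones [3]. We ask how many evaluations of the functions and their gradients are needed.

Let $\sigma$ measure the independence of the gradients and let $\Delta$ bound the initial violation. If the gradients have Lipschitz constant $L$, the analyses in [5, 6] give a bound of order $L\Delta/\sigma^2$. If the $p$-th derivatives have Lipschitz constant $\rho$, and can be evaluated, then tensor methods [7, 8] reach approximate stationarity in a number of iterations of the order of
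$$M\triangleq\rho^{1/p}\Delta\,\sigma^{-(p+1)/p}.\tag{1}$$
Obtaining these derivatives from gradients at every iteration multiplies the cost by $n^{p-1}$. In smooth minimization this factor can be reduced by reusing the highest derivative. The result is $\sqrt n$ for $p=2$ [9, 10]; for general $p$ it is $n^{p-2+1/p}$, if the derivatives of order $p-1$ required in [11] are found by differencing.

We show that for systems of inequalities a factor $n^{(p-1)/2}$ suffices, with exact feasibility and without knowledge of $p$, $\rho$ or $\sigma$. We also show that, for deterministic methods and unrestricted $m$, this factor is necessary over a wide range of $M$.

The idea is easily seen when $p=2$. Suppose that the steps have length $r$ and that the Hessians are recomputed every $n$ steps, which costs about one gradient per step. Their error is then $\rho nr$, and a step is useful if $\rho nr^2$ is small compared with $\sigma$. For larger $p$ we recompute the derivatives of order $l$ every $n^{l-1}$ steps, and use them in the meantime to update those of lower order. The condition becomes $\rho\,(n^{p-1}r)\cdots(nr)\,r\ll\sigma$, and $\Delta/(\sigma r)$ steps are required.

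The reuse of derivatives is taken from [9–11], the minimum norm step from [15, 1], and the reflected trial step from [16]. The lower bound uses a resisting oracle [19] and, like [13, 14], a path which is disclosed gradually. To our knowledge the nested schedule and the dimension-dependent lower bound are new. The lower bound uses very many constraints. It should not be expected for $m=1$, where a factor $n^{1/3}$ is available for $p=2$, up to logarithms [12].

We state the algorithm in §2, bound its cost in §3 and prove the lower bound in §4. An example in §5 compares it with the algorithm of [1].

## 2. THE ALGORITHM

Vector norms are Euclidean, and derivatives carry the induced norms. An *evaluation* is the computation of all $g^j$ and $\nabla g^j$ at one point. Let $\nu\triangleq n+1$ and
$$\psi(x)\triangleq\max_jg^j(x),\qquad I(x)\triangleq\{j\mid g^j(x)=\psi(x)\},$$
$$\mu(x)\triangleq\operatorname{dist}\big(0,\operatorname{conv}\{\nabla g^j(x)\mid j\in I(x)\}\big).$$
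The function $\mu$ is lower semicontinuous. It is positive exactly where the most active gradients are positively linearly independent.

Given $x$, $h>0$, $l\ge1$ and a scalar function $e$, let $Q$ be the vector polynomial of degree at most $l-1$ which interpolates $\nabla e$ at the points $x+h\alpha$, $\alpha\in\mathbb N^n$, $|\alpha|\le l-1$. There are at most $\nu^{l-1}$ such points. Define
$$(\mathcal I_le)(x+d)\triangleq e(x)+\int_0^1\langle Q(x+ud),d\rangle\,du.$$
This polynomial has degree at most $l$, and has the same value and gradient as $e$ at $x$. If $e$ is a polynomial of degree at most $l$, then $\mathcal I_le=e$.

Apply $\mathcal I_l$ to the Taylor remainder of $e$ and rescale to $h=1$. This gives a constant $\Lambda=\Lambda(n,q)\ge q$ such that
$$\|D^i(e-\mathcal I_le)(x)\|\le\Lambda Eh^{l+1-i},\qquad2\le i\le l\le q,\tag{2}$$
whenever $D^le$ has Lipschitz constant $E$ on the ball $B(x,lh)$.

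The algorithm maintains polynomial models $P^1,\dots,P^m$. Let $y(c)$ denote any point nearest to the current point $x$ in the set
$$\{y\mid P^j(y)\le c,\ j=1,\dots,m\},$$
when this set is nonempty. Let $G\triangleq\max_j\|\nabla g^j(x_0)\|$.

**Pass of degree $q$ and length $K$**

*Data:* a point $x$.

*Step 0:* Set $\eta=\psi(x_0)/K$, $h=\eta/(\Lambda G)$, $k=0$ and $P^j=0$ for all $j$.

*Step 1:* Let $l$ be the largest integer in $\{1,\dots,q\}$ such that $\nu^{l-1}$ divides $k$. Replace each $P^j$ by $P^j+\mathcal I_l(g^j-P^j)$.

*Step 2:* Set $t=\psi(x)$. If $y(-t)$ exists and is feasible, stop the whole algorithm.

*Step 3:* If $y=y(t^2/(t+\eta))$ exists and $\psi(y)<t$, set $x=y$. If $\psi(x)\le0$, stop the whole algorithm.

*Step 4:* If $k=7K$, return $x$. Otherwise increase $k$ by one and go to Step 1. □

**Algorithm**

*Data:* $x_0\in\mathbb R^n$.

*Step 0:* If $\psi(x_0)\le0$, stop. Otherwise set $i=1$.

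*Step 1:* Set $x=x_{i-1}$. For $q=1,\dots,i$ in turn, if $\nu^{q-1}\le2^{i-q}$, replace $x$ by the result of a pass of degree $q$ and length $2^{i-q}$.

*Step 2:* Set $x_i=x$, increase $i$ by one and go to Step 1. □

For $q=1$ the points $y(c)$ solve convex quadratic programs. For $q\ge2$ they solve polynomial programs, which may be nonconvex. We assume that these are solved exactly. This requires no evaluations, and we do not bound the arithmetic involved.

## 3. CONVERGENCE ANALYSIS

We refer to the following hypotheses, of which the first two are those of [1].

**H1:** $g$ is continuously differentiable.

**H2:** $\mu(x)>0$ whenever $\psi(x)\ge0$.

**H3:** For some integer $p\ge1$, each $D^pg^j$ exists and has Lipschitz constant $\rho$.

**H4:** For some $\Delta,\sigma,\delta>0$, we have $\psi(x_0)\le\Delta$, and $\mu(x)\ge\sigma$ whenever $-\delta\le\psi(x)\le\Delta$.

If $\{x\mid\psi(x)\le\psi(x_0)\}$ is compact and $\psi(x_0)>0$, then H1 and H2 imply H4, by lower semicontinuity of $\mu$. We begin with a standard error bound (cf. [17]).

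**Proposition 1.** Assume H1 and let $c<\psi(x)$. Suppose that $\mu(y)\ge\sigma$ for all $y$ with $c<\psi(y)\le\psi(x)$ and $\|y-x\|\le2(\psi(x)-c)/\sigma$. Then some $y$ satisfies $\psi(y)\le c$ and $\|y-x\|\le(\psi(x)-c)/\sigma$.

*Proof.* For $\sigma'\in(\sigma/2,\sigma)$, let $y$ minimize $\max\{\psi(y),c\}+\sigma'\|y-x\|$. Then $\psi(y)\le\psi(x)$ and $\|y-x\|\le(\psi(x)-c)/\sigma'$. If $\psi(y)>c$, the first order optimality condition gives $\mu(y)\le\sigma'$, which is excluded. Hence $\psi(y)\le c$. Now let $\sigma'\uparrow\sigma$. □

In the rest of this section, $d\triangleq t\eta/(t+\eta)$, so that the level used in Step 3 of a pass is $t-d$. We first check that the conclusion of [1, Theorem 3] holds with no additional smoothness.

**Theorem 1.** Under H1 and H2, either the algorithm stops at a feasible point, or $\{x_i\}$ is infinite and has no accumulation point.

*Proof.* Suppose that $\{x_i\}$ is infinite and accumulates at $x^*$. Then $\psi(x_i)\downarrow\psi(x^*)\ge0$. Choose $\sigma,\varepsilon>0$ such that, on $B(x^*,2\varepsilon)$, we have $\mu\ge\sigma$, and linearizing any $g^j$ at $x$ causes an error of at most $\sigma\|y-x\|/4$ at $y$.

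Consider a pass of degree 1 which starts in $B(x^*,\varepsilon/2)$ and has $6\eta\le\sigma\varepsilon$. Let its current point $x$ lie in $B(x^*,\varepsilon)$.

If $t\le\eta$, Proposition 1 gives a point within $3t/\sigma$ of $x$ at which $\psi\le-2t$. The models are at most $-t$ there. So $y(-t)$ exists within that distance and $\psi(y(-t))\le-t/4$, which would stop the algorithm.

Hence $t>\eta$ and $\eta/2\le d\le\eta$. Proposition 1 with $c=t-2d$ shows in the same way that Step 3 moves by at most $2d/\sigma$ and reduces $\psi$ by at least $d/2$. The reduction is thus at least $\eta/4$, and at least $\sigma/4$ times the step length.

Since $7K\eta/4>\psi(x_0)$, the pass must leave $B(x^*,\varepsilon)$. In doing so it reduces $\psi$ by at least $\sigma\varepsilon/8$. This happens infinitely often, which is a contradiction. □

Next we estimate the accuracy of the models.

**Proposition 2.** Assume H3. In a pass of degree $p$, suppose that $\Lambda h\le r$ and that all steps taken so far have length at most $r$. Then, after Step 1,
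$$|g^j(y)-P^j(y)|\le\tfrac12\ell\|y-x\|^2\quad\text{on }B(x,r),\qquad\ell\triangleq\rho(2r)^{p-1}\nu^{p(p-1)/2}.\tag{3}$$

*Proof.* Write $e=g^j-P^j$ and $R_i=\nu^{i-1}r$. Put $E_{p+1}=\rho$ and $E_i=2R_iE_{i+1}$, so that $E_2=\ell$.

For $2\le i\le p$, let $B_i$ be the ball of radius $R_i$ about the iterate with index $\nu^{i-1}\lfloor k/\nu^{i-1}\rfloor$, and let $B_{p+1}=\mathbb R^n$. The bound on the steps gives
$$B(x,r)\subset B_2\subset\dots\subset B_{p+1}.$$
We claim that, after Step 1, $D^{i-1}e$ has Lipschitz constant $E_i$ on $B_i$ for $2\le i\le p+1$. For $i=p+1$ this is H3. For the other $i$ we use induction on $k$ and, for each $k$, downward induction on $i$.

Let $l$ be the order chosen in Step 1. If $l<i\le p$, then $B_i$ is the same as at the previous iteration and $D^{i-1}e$ changes only by a constant, so the claim persists.

If $i\le l$, then $B_i$ is centred at $x$. Before the update, $D^le$ has Lipschitz constant $E_{l+1}$ on $B_{l+1}\supset B(x,lh)$. By (2), after the update,
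$$\|D^ie(x)\|\le E_{l+1}r^{l+1-i}\le R_iE_{i+1}.$$
The claim for $i+1$ now gives $\|D^ie\|\le2R_iE_{i+1}=E_i$ on $B_i$, which is the claim for $i$.

Since $e(x)=0$ and $\nabla e(x)=0$, the case $i=2$ yields (3). □

We can now prove the upper bound. With $M$ as in (1), define
$$K^*\triangleq\max\Big\{\nu^{p-1},\ 6\nu^{(p-1)/2}M,\ \log_2\log_2(4+\Delta/\delta)\Big\}.\tag{4}$$

**Theorem 2.** Under H3 and H4, the algorithm stops at a feasible point after at most $192\cdot2^pK^*$ evaluations.

*Proof.* We show that the algorithm stops during any pass of degree $p$ and length $K\ge K^*$. Put $r=3\eta/\sigma$. Since $G\ge\sigma$, we have $\Lambda h\le r$. Since $\eta\le\Delta/K$, (4) gives $\rho(6\eta)^p\nu^{p(p-1)/2}\le\sigma^{p+1}$, and so
$$\ell\le\sigma^2/(4\eta).\tag{5}$$

Suppose that the previous steps have length at most $r$. By (3) and (5), the model error on $B(x,2d/\sigma)$ is at most $b\triangleq d^2/(2\eta)$. Note that $b\le d$ and $t-d-b\ge0$. Proposition 1 gives a point of this ball at which $\psi\le t-d-b$, and there the models are at most $t-d$.

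Thus the point $y$ of Step 3 exists and $\|y-x\|\le2d/\sigma\le r$. Moreover,
$$\psi(y)\le t-d+b\le\frac{t^2}{t+\eta/2}.\tag{6}$$
By induction, (3) and (6) hold throughout the pass.

While $t\ge\eta/4$, (6) reduces $t$ by at least $\eta/6$. Initially $t\le K\eta$, so $t<\eta/4$ after $6K$ steps. Also by (6), the new value of $2t/\eta$ is at most the square of the old one. At $k=7K$ we therefore have
$$2t/\eta\le2^{-2^K}\le\delta/\Delta,$$
so that $t\le\delta/2$.

Proposition 1 now gives a point of $B(x,3t/\sigma)$ at which $\psi\le-2t$. The model error on this ball is at most $9t^2/(8\eta)\le t$. Hence $y(-t)$ exists, lies in the ball and is feasible.

It remains to count evaluations. In a pass with $\nu^{q-1}\le K$, each order $l$ is used at most $8K/\nu^{l-1}$ times, at a cost of at most $\nu^{l-1}$. Steps 2 and 3 add at most $16K$ evaluations. The pass therefore costs at most $24qK$, and iteration $i$ of the algorithm costs at most $48\cdot2^i$.

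The total up to iteration $i$, including the evaluation at $x_0$, is at most $96\cdot2^i$. The first $i$ with $2^{i-p}\ge K^*$ satisfies $2^i\le2^{p+1}K^*$. □

The bound holds simultaneously for every $p$ for which H3 is true. It does not involve $m$, or any bound on the derivatives of order at most $p$.

## 4. A LOWER BOUND

A *deterministic method* chooses each evaluation point as an arbitrary function of the earlier answers and of $n,m,p,\rho,\sigma,\delta,\Delta$. Its output is counted as an evaluation point. Throughout this section $p\ge2$, and $c$, $C$, $c_0$, $C_0$, $C_1$ denote positive constants which depend only on $p$.

**Theorem 3.** There is a $c>0$ with the following property. Suppose that $0<\delta\le\Delta$ and
$$\nu^{(p-1)/2}\le M\le e^{c\sqrt n}.\tag{7}$$
Then for every deterministic method there is a finite system, satisfying H1–H4, for which the first $\lfloor cK^*\rfloor$ evaluation points are all infeasible.

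We first construct a system which withstands $N$ evaluations. Put $T=2N+72$, and write $x=(z,w)$ with $w=(\tau,\theta)\in\mathbb R^2$.

The variable $\theta$ encodes a sequence of symbols, and each sequence determines a path $\tau\mapsto a(\tau,\theta)$ in the space of $z$. The paths are fixed in advance. The correct sequence is chosen during $T$ rounds, one symbol per evaluation; if the method stops early, its last point is repeated. Ahead of the disclosed part of the path stand barriers. They are removed by terms which vanish at all earlier evaluation points.

**The barriers.** Fix a smooth nondecreasing $S:\mathbb R\to[0,20]$ which vanishes on $(-\infty,2]$, has $S'\ge4$ on $[5/2,6]$, and is constant on $[7,\infty)$. For $t=0,\dots,T$, put $t_i=2^i\lfloor t/2^i\rfloor$ and
$$V_t(\tau)\triangleq N+5-\tau+\sum_{i\ge0}2^iS\big((\tau-t_i)/2^i\big).$$
The sum is locally finite. We have $V_t'\ge-1$ everywhere, and
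$$V_t'=-1\ \text{ for }\tau\le t+2,\qquad V_t'\ge3\ \text{ for }\tau\ge t+5/2.\tag{8}$$
The first statement follows from $t-t_i\le2^i-1$. For the second, choose $i$ with $(\tau-t)/2^i\in[5/2,5)$. In particular, $V_t\ge5/2$ for $t\le N$.

Call $(i,t)$ an *event* if $1\le t\le T$ and $2^i$ divides $t$. Then $W_t\triangleq V_{t-1}-V_t$ is the sum, over the events $(i,t)$, of the functions
$$W_{it}(\tau)\triangleq2^i[S(u+1)-S(u)],\qquad u=(\tau-t)/2^i.$$
These satisfy $0\le W_{it}\le20\cdot2^i$ and vanish unless $1<u<7$.

**The registers.** Put $\kappa=p(p-1)/2$ and $c_0=(4p^29^p)^{-1}$, and define $\gamma\in(0,1)$ by $\gamma^{p+1+\kappa}=3/4$. Let $k$ be a positive integer and let $k_i=\lceil\gamma^ik\rceil$.

For $0\le i\le\log_2T$ and $1\le j\le p+1$ we set aside a block of coordinates of $z$, called register $(i,j)$. It consists of nine slots.

- If $j\le p$, each slot is a copy of $\mathbb R^{k_i}$, and the *admissible values* are the standard basis vectors.
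- If $j=p+1$, each slot has dimension $\lceil\log_2T\rceil$. The admissible values are $T$ points of the unit ball at mutual distances at least $1/2$; they exist by a volume argument.

The *period* $\pi_{ij}$ is the largest power of two not exceeding $\max\{2^i,c_0k_i^{j-2}\}$. The *amplitude* is $A_{ij}=\gamma^i\pi_{ij}$. Both are nondecreasing in $j$, and $\pi_{i1}=\pi_{i2}=2^i$. The registers and $w$ fit into $\mathbb R^n$ provided that
$$C(k+\log^2T)\le n.\tag{9}$$

**The symbols.** A *symbol* is a list of admissible values, one for each register. We fix a tree of closed intervals, of depth $T$, whose root is $\mathbb R$. Each interval before the last generation has one child for each symbol, and the children are disjoint. They lie in the interior of the middle third of their parent, or in $(-1,1)$ if the parent is $\mathbb R$.

For each interval $J$ with parent $J^-$, fix a smooth $b_J:\mathbb R\to[0,1]$ which

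- equals 1 on the middle third of $J$;
- vanishes outside the interior of $J^-$;
- has nonzero derivative at all other points;
- is at most $1/2$ outside the interior of $J$.

A sequence of symbols determines intervals $\mathbb R=J_0\supset J_1\supset\dots\supset J_T$. We put $\beta_t\triangleq b_{J_1}\cdots b_{J_t}$.

**The paths.** Fix a smooth $E:\mathbb R\to[0,1]$ which equals 1 on $[1,9]$ and vanishes outside $(1/2,19/2)$. Consider a register with period $\pi$ and amplitude $A$. For each multiple $s$ of $\pi$ in $[-\pi,T]$, fix a smooth map $v_s$ from $\mathbb R$ into the unit ball as follows.

- For $s\le1$, $v_s$ is a constant admissible value.
- For $s\ge2$, $v_s$ vanishes outside $[-1,1]$. On each interval of generation $s-1$, it equals the value which the symbol of that interval assigns to the register.

Thus the value *selected at time $s$* is part of symbol $s-1$. Define $a(\tau,\theta)$ by adding the term $A\,E((\tau-s)/\pi)\,v_s(\theta)$ to slot $s/\pi\pmod9$, for every register and every $s$. Unused coordinates of $a$ are zero. Terms in the same slot do not overlap, and $\sum_i\gamma^{2i}<\infty$, so
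$$\|\partial_\tau a\|\le C_0.\tag{10}$$

**Proposition 3.** The symbols, and a smooth function $f_{it}(z)$ for each event, can be chosen so that symbol $t$ depends only on the first $t$ evaluation points, $f_{it}$ depends only on the first $t-1$, and:

(a) $f_{it}$ and its gradient vanish at the $z$-components of the first $t-1$ evaluation points;

(b) $f_{it}(a(w))=1$ whenever $\beta_t(\theta)W_{it}(\tau)\ne0$;

(c) $\|D^{p+1}f_{it}\|\le C3^{-i}k^{-\kappa}$.

*Proof.* Take $f_{01}\equiv1$. For the other events, fix $i$ and omit it from $\pi_{ij}$ and $A_{ij}$. The event $(i,t)$ will use the value of register $(i,j)$ selected at time
$$s_j=\begin{cases}t&\text{if }\pi_j=2^i,\\ \pi_j(\lfloor t/\pi_j\rfloor-1)&\text{otherwise.}\end{cases}$$
Then
$$s_{p+1}\le\dots\le s_1=t,\qquad t-s_j\le2c_0k_i^{j-2},\tag{11}$$
and $s_j$ determines $s_{j+1},\dots,s_{p+1}$. Also $(\tau-s_j)/\pi_j\in[1,9]$ whenever $W_{it}(\tau)\ne0$. We make selections which fall at the same time in order of decreasing $j$.

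At time $s_{p+1}$ we select an admissible value $y$ for register $p+1$. We require that, in the slot concerned, every earlier evaluation point be at distance at least $A_{p+1}/4$ from $A_{p+1}y$. This is possible, since each of the fewer than $T$ earlier points excludes at most one value.

For the other registers we work in the Euclidean space $(\mathbb R^{k_i})^{\otimes p}$. With an evaluation point, associate all tensors $\zeta_1\otimes\dots\otimes\zeta_p$ in which one factor is arbitrary, and every other factor $\zeta_j$ is the component of that point in some slot of register $j$. These tensors span a space of dimension at most $p9^pk_i$. Let $\Pi_u$ be the orthogonal projector onto the sum of these spaces, taken over the evaluation points with indices in $[s_{p+1},u)$.

Suppose that basis vectors $e_{\alpha_{j+1}},\dots,e_{\alpha_p}$ have been selected. Let $m_j(u)$ be the average of $\|\Pi_u(e_{\alpha_1}\otimes\dots\otimes e_{\alpha_p})\|^2$ over $\alpha_1,\dots,\alpha_j$. At time $s_j$, select $\alpha_j$ so that
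$$m_{j-1}(s_j)\le m_j(s_j).$$
This rule is the same for all events which use that selection. For $s_j\le1$ the projector is zero, so the value fixed in advance will do.

Adding one dimension to the range of the projector increases $m_j$ by at most $k_i^{-j}$. By (11),
$$m_j(s_j)\le m_j(s_{j+1})+2c_0k_i^{j-1}\cdot p9^pk_i\cdot k_i^{-j}=m_j(s_{j+1})+\frac1{2p}.$$
Since $m_p(s_{p+1})=0$, it follows that $m_0(t)\le1/2$.

Write $e_\alpha=e_{\alpha_1}\otimes\dots\otimes e_{\alpha_p}$ and
$$U\triangleq\frac{e_\alpha-\Pi_te_\alpha}{\|e_\alpha-\Pi_te_\alpha\|^2}.$$
Then $\|U\|\le\sqrt2$ and $\langle U,e_\alpha\rangle=1$, and $U$ is orthogonal to the range of $\Pi_t$.

Let $\zeta=(\zeta_1,\dots,\zeta_{p+1})$ be the components of $z$ in the slots used by the event, and let $\zeta^\circ=(A_1e_{\alpha_1},\dots,A_pe_{\alpha_p},A_{p+1}y)$. Take a fixed smooth $\chi$ which equals 1 near 0 and vanishes on $[1/5,\infty)$, and define
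$$f_{it}(z)\triangleq\chi\Big(\frac{\|\zeta-\zeta^\circ\|}{A_{p+1}}\Big)\,\frac{\langle U,\zeta_1\otimes\dots\otimes\zeta_p\rangle}{A_1\cdots A_p}.\tag{12}$$

The first factor vanishes near the evaluation points with index less than $s_{p+1}$. The second vanishes, with its gradient, at those with index in $[s_{p+1},t)$. This proves (a).

If $\beta_t(\theta)W_{it}(\tau)\ne0$, then $\theta\in J_{t-1}$, and $\zeta=\zeta^\circ$ at $z=a(w)$. This proves (b).

Finally, rescale $\zeta$ by $A_{p+1}$. This gives $\|D^{p+1}f_{it}\|\le C/(A_1\cdots A_{p+1})$, with $C$ independent of the dimensions. Since
$$A_1\cdots A_{p+1}\ge c\,\gamma^{i(p+1)}4^i(\gamma^ik)^\kappa=c\,3^ik^\kappa,$$
we obtain (c). □

Now define
$$H(z,w)\triangleq V_0(\tau)-\sum_{(i,t)}\beta_t(\theta)W_{it}(\tau)f_{it}(z).\tag{13}$$
For given $\tau$ and $i$, at most six of the $W_{it}(\tau)$ are nonzero. Hence, by (c),
$$\|D_z^{p+1}H\|\le Ck^{-\kappa}.\tag{14}$$
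By (b), with $\beta_0=1$ and $\beta_{T+1}=0$,
$$\Psi(w)\triangleq H(a(w),w)=V_0-\sum_{t=1}^T\beta_tW_t=\sum_{t=0}^T(\beta_t-\beta_{t+1})V_t.\tag{15}$$
The last expression is a convex combination. The next result says that $\Psi$ has no nearly stationary points at the levels which concern us.

**Proposition 4.** If $\Psi(w)\ge-N-7$ and $\nabla\Psi(w)=Da(w)^{\mathsf T}\xi$, then $\|\xi\|\ge1/C_0$.

*Proof.* By (10), it suffices to prove that $|\partial_\tau\Psi|\ge1$.

Suppose first that $\theta\in\operatorname{int}J_T$. Then only $V_{T-1}$ and $V_T$ occur in (15), and (8) settles the matter unless $T+1<\tau<T+5/2$. In that range only the terms $i=0,1$ of $V_{T-1}$ can be nonzero. Hence $\Psi\le V_{T-1}\le N+64-T<-N-7$, which is excluded.

Otherwise $\theta\in\operatorname{int}J_{t-1}\setminus\operatorname{int}J_t$ for some $t$. Then $\beta_t\le1/2$, and $\beta_s=0$ for $s>t$. If $\tau\ge t+3/2$, then (8) and (15) give $\partial_\tau\Psi\ge\frac32-\frac12=1$.

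If $\tau<t+3/2$, only values selected at times $s\le t$ contribute to $a$. These are constant near $\theta$, so $\partial_\theta a=0$. Hence
$$0=\partial_\theta\Psi=-\sum_s\beta_s'(\theta)W_s(\tau).$$
The nonzero $\beta_s'(\theta)$ all have the same sign, and $W_s\ge0$. So $W_s(\tau)=0$, and therefore $W_s'(\tau)=0$, whenever $\beta_s'(\theta)\ne0$. For each $s\le t$, either $\beta_s'(\theta)\ne0$ or $\beta_s(\theta)=1$. Consequently
$$\partial_\tau\Psi=V_0'-\sum_{s\le t}W_s'=V_t'=-1.\qquad\square$$

**Proposition 5.** Suppose that (9) holds. For every deterministic method there is a finite system for which the first $N$ evaluation points are infeasible, and
$$\|D^{p+1}g^j\|\le Ck^{-\kappa},\qquad\psi(x_0)\le N+6,\qquad\mu(x)\ge\frac1{6C_0}\ \text{ whenever }\psi(x)\ge-N-6.$$

*Proof.* All constants of the system must be fixed before the first evaluation. We therefore consider the family of all functions (13) obtained from any sequence of symbols and any tensors with $\|U\|\le\sqrt2$ and $\langle U,e_\alpha\rangle=1$. The family is compact in $C^2$ on bounded sets, and its members satisfy (14), (15) and Proposition 4. Let $B$ bound $\|a\|$ and the $z$-gradients of all partial sums in (13). For $K_1\ge1$, put
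$$\Phi(z,w)\triangleq H(z,w)+K_1\|z-a(w)\|^2.$$

There is an $R\ge B$, independent of $K_1$ and $H$, such that $x_l\,\partial_l\Phi\ge0$ whenever the coordinate $x_l$ satisfies $|x_l|\ge R$. For the coordinates of $z$ this follows from the bound $B$. For large $|\tau|$ we have $\partial_\tau\Phi=V_0'$. For large $|\theta|$ we have $\partial_\theta\Phi=-\beta_1'W_{01}$.

Let $\sigma_1=1/(2C_0)$ and $Q=[-2R,2R]^n$. We claim that, if $K_1$ is large, then $\|\nabla_z\Phi\|>\sigma_1$ at all points of $Q$ where $\Phi\ge-N-7$ and $\nabla_w\Phi=0$.

If not, take violating points and functions with $K_1\to\infty$, and put $\xi=\nabla_z\Phi$. The vectors $2K_1(z-a(w))=\xi-\nabla_zH$ are bounded, so $z-a(w)\to0$ and $K_1\|z-a(w)\|^2\to0$. The equation $\nabla_w\Phi=0$ reads
$$\nabla_wH+Da^{\mathsf T}\nabla_zH=Da^{\mathsf T}\xi.$$
Passing to a convergent subsequence contradicts Proposition 4.

Fix such a $K_1$, with $K_1\ge B^2$. By compactness there is an $\varepsilon>0$ for which
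$$\|\nabla_z\Phi\|^2+\varepsilon^{-2}\|\nabla_w\Phi\|^2\ge\sigma_1^2\quad\text{on }Q\cap\{\Phi\ge-N-7\}.$$
Take $(z,\varepsilon w)$ as the variables. Proposition A1 of the Appendix, with $\Delta=N+6$, then supplies a finite system with the stated bound on $\mu$. Each of its functions is either a fixed quadratic or the sum of $H(\cdot,\omega)$, for a fixed $\omega$, and a fixed quadratic. Since $p\ge2$, (14) gives the bound on $D^{p+1}g^j$.

We take $x_0=(a(0,0),0,0)$, which is known in advance; any other starting point is accommodated by translation. There $\Phi=N+5$, so $\psi(x_0)\le N+6$.

In round $t$ we receive the evaluation point and choose symbol $t$ by Proposition 3. We answer using only the events with time at most $t$, all of whose terms are now determined. By Proposition 3(a), later events do not alter this answer.

At $z=a(w)$, the corresponding partial sum in (13) is at least $V_t(\tau)$. So, for $t\le N$, the evaluation point satisfies $\Phi\ge5/2-B^2/(4K_1)>2$. By Proposition A1(a), it is infeasible. □

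*Proof of Theorem 3.* Replacing $g(x)$ by $Ag(x/B)$, with $A,B>0$, leaves $M$ and $\Delta/\delta$ unchanged. If $c$ is small, (7) forces $n$ to be large. It also shows that $K^*$ is one of the last two terms in (4).

Suppose that $K^*=6\nu^{(p-1)/2}M$. Take $k$ to be a small fixed fraction of $n$. The system of Proposition 5 has $\delta=\Delta=N+6$ and condition number at most $C_1N\nu^{-(p-1)/2}$, where $C_1\ge1$. Choose $N=\lfloor\nu^{(p-1)/2}M/C_1\rfloor$. Then $1\le N\le M^2$, so (7) implies (9). After rescaling to the prescribed $\sigma$ and $\Delta$, the Lipschitz constant is at most $\rho$, as required.

Suppose instead that $K^*=\log_2\log_2(4+\Delta/\delta)$. We use a root-finding adversary in the manner of [18]. Rescale so that $\rho=\sigma=1$ and $\Delta=M$. Since $K^*\ge6M$, we have $\log_2(1/\delta)\ge2^{K^*-1}$. The system will be $\pm\varphi(u)-2\delta\le0$, where $u$ is the first coordinate and $x_0=0$.

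Let $\chi:\mathbb R\to[0,1]$ now be a smooth function which equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Choose $b\in(0,1/4]$ with $b|\chi'|\le1$ and $b|\chi^{(p+1)}|\le1$. Start with $\varphi(u)=2u$, $u_0=0$ and $r_0=1$. In round $t$, before answering, add
$$\pm\,b\,r_{t-1}^{p+1}\,\chi\big((u-u_{t-1})/r_{t-1}\big)$$
to $\varphi$. Its root moves to $u_t=u_{t-1}\mp r_t$, where $r_t=b\,r_{t-1}^{p+1}/2$. Choose the sign so that the interval $(u_t-r_t,u_t+r_t)$ misses the current evaluation point.

These intervals are nested, so earlier answers are preserved. The added terms vary on disjoint sets, so $\varphi'\ge1$ and $|\varphi^{(p+1)}|\le1$. Also $|\varphi(0)|\le1$. Only one constraint is most active where $\psi\ge-\delta$, and hence H1–H4 hold.

After $N$ rounds, every evaluation point has $|\varphi|\ge r_N\ge2^{-C(p+1)^N}$. This exceeds $2\delta$ if $1\le N\le cK^*$ and $c$ is small. □

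Theorems 2 and 3 determine the worst-case number of evaluations in the range (7), up to a factor depending only on $p$. They leave open the cases of randomized methods, of small $m$, and of $M$ outside that range.

## 5. AN EXAMPLE

The algorithm of [1] cannot, in general, profit from smoothness as Theorem 2 does. Let $\varphi(u)=\sqrt{1+u^2}$ and $0<\varepsilon<1/96$, and consider
$$\pm(v-\varphi(u))+\varepsilon(1-u)\le0,\qquad x_0=(u_0,v_0)=(0,1).$$
Here $\mu\ge\varepsilon/\sqrt2$ everywhere. H4 holds with $\Delta=\delta=\varepsilon$, and H3 holds for every $p$ with $\rho$ independent of $\varepsilon$. By Theorem 2, our algorithm needs $O(\varepsilon^{-1/p})$ evaluations, for every fixed $p$.

A step of the algorithm of [1], from $(u,v)$ to $(u',v')$, increases neither $\psi$ nor its first order estimate. Both are therefore at most $\varepsilon$ at the new point. It follows that $u'\ge0$ and
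$$\varphi(u')-\varphi(u)-\varphi'(u)(u'-u)\le2\varepsilon u'.$$
On $[0,2]$ we have $\varphi''\ge1/12$. Let $0\le u\le1$. If $u'-u\ge1$, the left side is at least $(u'-u)/24$ and the right side is at most $4\varepsilon(u'-u)$, which is impossible. Hence $u'<2$ and $(u'-u)^2\le96\varepsilon$.

Feasible points have $u\ge1$. That algorithm therefore takes at least $\varepsilon^{-1/2}/10$ iterations, whatever its parameters.

## APPENDIX

**Proposition A1.** Let $Q=\prod_l[-2R_l,2R_l]$, with all $R_l>0$, and let $\Delta,\sigma>0$. Consider a family of smooth functions $\Phi(x)=\Phi(z,w)$ which is uniformly bounded in $C^2$ on bounded sets. Suppose that, uniformly in the family:

- $\Phi=O(1+\|z\|^2)$ for bounded $w$;
- $x_l\,\partial_l\Phi\ge0$ whenever $|x_l|\ge R_l$;
- $\|\nabla\Phi\|\ge\sigma$ on $Q\cap\{\Phi\ge-\Delta-1\}$.

Then there are constants $K_2,K_3$ and a finite set $\Omega$, independent of $\Phi$, such that the system of functions
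$$g^\omega(x)=\Phi(z,\omega)-K_2\|w-\omega\|^2\quad(\omega\in\Omega),\qquad g^l(x)=K_3(x_l^2-R_l^2)-2\Delta\quad(1\le l\le n)$$
has the following properties.

(a) $\psi\ge\Phi-1$ on $Q$, $\psi>0$ outside $Q$, and $\psi\le\max\{\Phi+1,-2\Delta\}$ on $Q/2$.

(b) $\mu(x)\ge\sigma/3$ whenever $\psi(x)\ge-\Delta$.

*Proof.* Let $Q'$ be a closed box whose interior contains the projection of $Q$ onto the $w$-coordinates. For large $K_2$ and $x\in Q$, the function $\omega\mapsto g^\omega(x)$ is strongly concave on $Q'$. It has an interior maximizer $\omega^*$, with $\|\omega^*-w\|=O(1/K_2)$. The optimality condition at $\omega^*$ gives $\nabla g^{\omega^*}(x)=\nabla\Phi(z,\omega^*)$.

Fix $K_2$ so large that the value and gradient of $g^{\omega^*}$ at $x$ are within $1/2$ and $\sigma/8$ of those of $\Phi$. Let $\Omega$ be a sufficiently fine net in $Q'$. By strong concavity, every maximizer $\omega$ over $\Omega$ is so close to $\omega^*$ that
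$$|g^\omega(x)-\Phi(x)|\le1,\qquad\|\nabla g^\omega(x)-\nabla\Phi(x)\|\le\sigma/4.\tag{16}$$
All these estimates are uniform in $x\in Q$ and in $\Phi$.

Outside $Q$, $\max_l(x_l^2-R_l^2)$ is at least a positive multiple of $1+\|x\|^2$. Choose $K_3$ so large that, outside $Q$, $\max_lg^l$ is positive and exceeds every $g^\omega$, and so that $2K_3\min_lR_l\ge\sigma\sqrt n$. Together with (16), this proves (a).

Now let $\psi(x)\ge-\Delta$. A most active $g^l$ has $|x_l|\ge R_l$. Hence any convex combination $v$ of the gradients of such functions satisfies $\|v\|\ge\sigma$ and $\langle v,\nabla\Phi(x)\rangle\ge0$. This proves (b) if no $g^\omega$ is most active.

If some $g^\omega$ is most active, then $x\in Q$ and $\Phi(x)\ge-\Delta-1$. By (16), any convex combination of the most active gradients is within $\sigma/4$ of a vector $\lambda\nabla\Phi(x)+(1-\lambda)v$ with $\lambda\in[0,1]$, where $\lambda=1$ if no $g^l$ is most active. Its norm is therefore at least $\sigma/\sqrt2-\sigma/4>\sigma/3$. □
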